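# A Short Proof that Decision Lists are Learnable from Positive Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis proved that k-DNF and k-decision lists can be learned from statistics on positive and unlabeled data. His proof estimates the weight of the target concept and then simulates an ordinary statistical query algorithm. We show that neither step is needed. A greedy algorithm which compares one ratio per monomial learns k-decision lists directly, and its analysis rests on one elementary lemma. The same lemma handles k-DNF. The algorithms are proper, work under every distribution and need no lower bound on the weight of the target.

## 1 Introduction

In the model of positive statistical queries ([Den98]), the learner may estimate probabilities under an unknown distribution $\mu$ and under its restriction $\mu_f$ to the positive examples of the target $f$. It is not told the weight $\mu(f)$. The main theorem of [Den98] states that k-decision lists are nevertheless learnable in polynomial time.

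The original proof has three components: the statistical query algorithm for decision lists ([Kea93]), a simulation of its queries from an estimate of $\mu(f)$, and an algorithm which computes this estimate. The last one is the hard part. The weight is recovered as a ratio $\mu(A)/\mu_f(A)$ for some $A\subseteq f$, and the ratio is unstable when $A$ is light. To control it, the proof uses a pruning loop, an auxiliary distribution, two tolerances and four lemmas.

We never estimate the weight. We replace each ratio by a deliberate **underestimate**. Every subset of $f$ then scores at most $\mu(f)$, however light it is, and every set which scores at most $\mu(f)$ is almost included in $f$. So, if one of several candidate sets is included in $f$, the candidate of least score can be labeled positive. This observation is proved in section 3. Section 4 recalls how examples simulate queries, and section 5 gives the algorithms. The proof of the main theorem consists of lemma 1 and the proof of theorem 1, and uses no outside result.

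Several ingredients come from earlier work. The greedy construction of a list, and the idea of looking at the first unused rule of the target, are due to Rivest ([Riv87]); Kearns adapted them to statistical queries ([Kea93]). Minimizing $\mu(A)/\mu_f(A)$ is the idea of [Den98]. It reappears in the estimation of mixture proportions ([BLS10], [GWS+21]), where an *upper* confidence bound on the ratio is minimized in order to estimate the weight. We use the opposite, optimistic end of the confidence interval, a choice familiar from bandit algorithms ([ACF02]), and we keep the minimizing set rather than the minimum.

The closest alternative approach we know is that of [LDG00] and [DGL05]. It applies to any class learnable from statistical queries for which a lower bound on the weight can be computed: the weight is guessed, the learner is simulated, and a test selects among the resulting hypotheses. For decision lists it still needs Kearns's algorithm, in addition to the lower bound, the simulation and the test. Sample size bounds without knowledge of the weight are given in [LLYL02] and [MB25]. They assume a minimization over the concept class, and do not provide a polynomial-time algorithm for decision lists.

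## 2 Preliminaries

Let $X_n=\{0,1\}^n$. We identify a boolean function with the set of points where it equals 1. The integer $k$ is fixed. A *k-monomial* is a conjunction of $k$ literals, and a *term* is a k-monomial or the constant $\mathbf 1$. The number of terms is denoted by $N$, so that $N\le(2n)^k+1$.

A *k-DNF* is a union of k-monomials. A *k-decision list* (k-DL) is a sequence of *rules* $(m,c)$, where $m$ is a term and $c\in\{0,1\}$, whose last term is $\mathbf 1$. Its value at $x$ is the label $c$ of the first rule whose term contains $x$.

Let $f$ be the target and $\mu$ a distribution on $X_n$. We write $p=\mu(f)$ and define $\mu_f$ by

$$\mu(A\cap f)=p\,\mu_f(A).\tag{1}$$

As in [Den98], $p>0$, since otherwise $\mu_f$ is undefined. Nothing else is assumed about $p$.

A *statistical query* is a predicate $\chi(x,y)$ together with a tolerance $\tau\in(0,1]$. The oracle $STAT(g,\nu)$ answers it with any number within $\tau$ of $\nu(\{x\mid\chi(x,g(x))=1\})$.

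**Definition 1** ([Den98]). *A class $\mathcal C$ is **learnable from positive statistical queries** if some algorithm, given $n$, $\epsilon\in(0,1)$ and the oracles $STAT(f,\mu_f)$ and $STAT(\mathbf 1,\mu)$, outputs $h\in\mathcal C$ with $\mu(f\Delta h)\le\epsilon$, whatever $f\in\mathcal C$ and $\mu$ are. The running time, the time needed to evaluate each predicate and the inverse of each tolerance must be polynomial in $n$, $1/\epsilon$ and the size of $f$.*

**Definition 2** ([Den98]). *A class $\mathcal C$ is **PAC learnable from positive examples** if such an $h$ can be found with probability at least $1-\delta$ from independent draws from $\mu_f$ and from $\mu$, in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the size of $f$.*

## 3 Is it necessary to know the weight of the target?

All our predicates have the form "$x\in A$", and all are asked with the same tolerance $\tau$. To *measure* a set $A$ is to submit this query to both oracles. We obtain numbers $a(A)$ and $b(A)$ such that

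$$|a(A)-\mu(A)|\le\tau,\qquad |b(A)-\mu_f(A)|\le\tau .$$

The *score* of $A$ is

$$r(A)=\frac{a(A)-\tau}{b(A)+2\tau}.$$

The denominator is positive, since $b(A)\ge-\tau$.

**Lemma 1.** *For every measured set $A$,*

1. $A\cap f=\emptyset\ \Longrightarrow\ b(A)\le\tau\ \Longrightarrow\ \mu(A\cap f)\le2\tau$;
2. $A\subseteq f\ \Longrightarrow\ r(A)\le p\ \Longrightarrow\ \mu(A\setminus f)\le5\tau$.

*Proof.* 1. If $A\cap f=\emptyset$, then $\mu_f(A)=0$, so $b(A)\le\tau$. If $b(A)\le\tau$, then $\mu(A\cap f)\le\mu_f(A)\le2\tau$.

2. If $A\subseteq f$, then (1) gives
$$a(A)-\tau\le\mu(A)=p\,\mu_f(A)\le p\,(b(A)+2\tau),$$
that is, $r(A)\le p$. If $r(A)\le p$, then
$$\mu(A)\le a(A)+\tau\le p\,(b(A)+2\tau)+2\tau\le p\,\mu_f(A)+5\tau=\mu(A\cap f)+5\tau .$$
□

The learner cannot test whether $r(A)\le p$, but it can compare two scores, and this will be enough. The least score may be far below $p$, or even negative. This does no harm, because the bound $5\tau$ does not depend on it.

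## 4 Learning from positive examples

By the standard simulation of [Kea93], it is enough to work with queries.

**Proposition 1.** *If $\mathcal C$ is learnable from positive statistical queries with time bounds and inverse tolerances polynomial in $n$ and $1/\epsilon$, then $\mathcal C$ is PAC learnable from positive examples.*

*Proof.* Let $q$ bound the running time of the learner, and hence its number of queries. Run it for at most $q$ steps. Answer each query $(\chi,\tau)$ by the frequency of $\chi(x,1)=1$ among $s=\lceil\ln(2q/\delta)/(2\tau^2)\rceil$ fresh draws from the relevant distribution. Hoeffding's inequality ([Hoe63]) states that the mean of $s$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\tau$ with probability at most $2e^{-2s\tau^2}$. Thus, conditionally on the past, each answer is invalid with probability at most $\delta/q$. All answers are valid with probability at least $1-\delta$. □

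## 5 Learning from positive statistical queries

From now on, $\tau=\epsilon/(5N)$, and ties are broken arbitrarily. We begin with k-DNF. The theorem on decision lists does not depend on this case.

**Proposition 2** ([Den98], proposition 3). *There is an algorithm which learns k-DNF from positive statistical queries.*

*Proof.* Measure all k-monomials and sort them so that $r(m_1)\le\dots\le r(m_{N-1})$. Let $h_j=m_1\cup\dots\cup m_j$. Measure the sets $X_n\setminus h_j$, and output $h_j$ for the least $j\ge1$ such that $b(X_n\setminus h_j)\le\tau$. This takes polynomial time, and each predicate can be evaluated in polynomial time.

Let $s$ be the largest index such that $m_s\subseteq f$. It exists, and $f\subseteq h_s$, because $f$ is a nonempty union of k-monomials. By point 1 of lemma 1, $j$ exists, $j\le s$ and $\mu(f\setminus h_j)\le2\tau$. By point 2, every $i\le j$ satisfies $r(m_i)\le r(m_s)\le p$, and so $\mu(m_i\setminus f)\le5\tau$. Hence $\mu(f\Delta h_j)\le2\tau+5(N-1)\tau\le\epsilon$. □

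We come to the main theorem.

**Theorem 1** ([Den98], theorem 2, with explicit bounds). *There is an algorithm which learns k-decision lists from positive statistical queries. It makes at most $N(N+1)$ queries, all of tolerance $\epsilon/(5N)$.*

> **Learning a k-decision list**
> **Input:** $\epsilon,n$
> **Begin**
> &emsp;$T\leftarrow$ the set of all terms; $R\leftarrow X_n$; $h\leftarrow$ the empty list
> &emsp;**While** $\mathbf 1\in T$
> &emsp;&emsp;measure $m\cap R$ for every $m\in T$
> &emsp;&emsp;**If** $b(m\cap R)\le\tau$ for some $m\in T$
> &emsp;&emsp;&emsp;**then** choose such an $m$ and let $c=0$
> &emsp;&emsp;&emsp;**else** choose $m\in T$ minimizing $r(m\cap R)$ and let $c=1$
> &emsp;&emsp;append $(m,c)$ to $h$; $T\leftarrow T\setminus\{m\}$; $R\leftarrow R\setminus m$
> &emsp;**EndWhile**
> **End**
> **Output:** $h$

*Proof.* Each round makes $2|T|$ queries and removes one term from $T$. So there are at most $N$ rounds and $N(N+1)$ queries. The set $R$ is the complement of the union of the terms already chosen, and is stored as their list. The algorithm and its predicates therefore take polynomial time.

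The last term chosen is $\mathbf 1$. Hence $h$ is a k-DL, the sets $A=m\cap R$ chosen in the successive rounds partition $X_n$, and $h=c$ on $A$. It suffices to show that $h$ errs on a part of each $A$ of weight at most $5\tau$.

If $c=0$, this weight is $\mu(A\cap f)\le2\tau$, by point 1 of lemma 1.

If $c=1$, let $t$ be the first term of $f$ which belongs to $T$ at the start of the round. It exists because $\mathbf 1\in T$. The earlier terms of $f$ have already been chosen, so they are disjoint from $R$, and $f$ is constant on $t\cap R$. Since $c=1$, we have $b(t\cap R)>\tau$, so $t\cap R$ meets $f$ by point 1. Therefore $t\cap R\subseteq f$. By the choice of $m$ and point 2,
$$r(A)\le r(t\cap R)\le p,\qquad\text{and hence}\qquad\mu(A\setminus f)\le5\tau .$$

Summing over the rounds, $\mu(f\Delta h)\le5N\tau=\epsilon$. □

**Corollary 1** ([Den98]). *Both k-DNF and k-DL are PAC learnable from positive examples.*

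*Proof.* Apply proposition 1 to the two algorithms. □

## 6 Conclusion

The learnability of k-DNF and k-decision lists, in both models of [Den98], follows from comparing underestimated ratios. The weight of the target appears only in the analysis, and no ordinary statistical query learner is called. The shorter proof also asks less of the oracles. It uses a tolerance of order $\epsilon/n^k$, whereas the weight estimation of [Den98] alone uses a tolerance of order $\epsilon^3/n^{2k}$ to reach accuracy $\epsilon$.
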